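# The polynomial Bishop–Phelps theorem holds for an arbitrarily prescribed set of degrees in a suitable real Banach space

Claude

*Autonomous unpublished manuscript*

This note concerns the influence of the degree on optimization by homogeneous polynomial perturbations in real Banach spaces.

C. Finet and P. Georgiev [8] proved that, for every odd $m$, the linear perturbations in Stegall's variational principle [13] can be replaced by $m$-homogeneous polynomials. For even $m$ the symmetry $x\mapsto -x$ prevents uniqueness of the maximum point. One may ask how far the *existence* of a maximum point can depend on the degree once the Radon–Nikodým property is dropped. We consider the basic case, in which the function to be maximized is the modulus of an $m$-homogeneous polynomial on the unit ball. For which sets $D\subset\{2,3,\dots\}$ is there a space whose norm attaining $m$-homogeneous polynomials, $m\ge2$, are dense exactly when $m\in D$? We show that over the real field every set $D$ occurs.

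For $m=1$ density always holds, by the Bishop–Phelps theorem [5]. Under the Radon–Nikodým property it holds in all degrees, for polynomials and for multilinear forms (R. Aron, C. Finet and E. Werner [3], Y.S. Choi and S.G. Kim [6]). The first counterexample is due to M.D. Acosta, F.J. Aguirre and R. Payá [1]. If the norm is allowed to be attained in the bidual, density is restored in all spaces and degrees, as J. Falcó [7] has recently shown.

The closest earlier result is that of M. Jiménez Sevilla and R. Payá [9]. On the predual $d_*(w,1)$ of a Lorentz sequence space, the norm attaining $m$-homogeneous polynomials are dense if and only if $w\notin\ell_m$, and the same condition governs $m$-linear forms. There the good degrees form an initial segment. We know of no earlier example in which density fails in one degree and holds in a higher one. Our construction also separates polynomials from multilinear forms: the polynomial theorem can hold in all degrees while the bilinear one fails.

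All spaces are real, and all polynomials and multilinear forms are continuous. We write $B_X$ and $S_X$ for the unit ball and sphere of $X$. The space of $m$-homogeneous polynomials on $X$, with the norm $\|P\|=\sup_{B_X}|P|$, is denoted by $P_m(X)$.

**Definition 1** *A polynomial $P\in P_m(X)$ attains its norm if $|P(x)|=\|P\|$ for some $x\in B_X$. An $m$-linear form attains its norm if its modulus has a maximum on $B_X\times\dots\times B_X$.*

**Definition 2** *A nonempty open set $U\subset P_m(X)$ is carried by a set $A\subset S_X$ if $\|P\|=\sup_A P$ for every $P\in U$.*

**Theorem 3** *There is a separable real Banach space $(X,\|\cdot\|_0)$ with the following property. For every $D\subset\{2,3,\dots\}$ and every $0<\delta<1$ there is a norm on $X$, with $\|\cdot\|_0\le\|\cdot\|\le(1+\delta)\|\cdot\|_0$, such that for each $m\ge2$:*

*(a) the norm attaining polynomials are dense in $P_m(X)$ if and only if $m\in D$;*

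*(b) some symmetric $m$-linear form on $X$ is not a limit of norm attaining $m$-linear forms.*

For each $n\notin D$ the unit ball will have a face on which a polynomial can gain a little by a long jump in a remote block of coordinates. Perturbations of degree $n$ cannot prevent these jumps, while those of higher degree can. For polynomials of lower degree, a quadratic perturbation already removes every profitable jump. The use of remote coordinates in a $c_0$-like ball goes back to Lindenstrauss [10] and is also the basis of [1, 9]. The use of uniformly sharp vertices is in the spirit of Schachermayer [12]. The essential Lemma 8 rests on an argument from query complexity due to Anshu, Ben-David and Kundu [2].

We first construct the space. Split $\mathbf N$ into infinite sets $I_1,I_2,\dots$. Put $r_1=2$ and $r_n=(n+1)/2$ for $n\ge2$. For $k\in I_n$ let
$$N_k=8^{k(n+1)},\qquad F_k=\ell_{n+1}^{N_k},\qquad G_k=\ell_{r_n}^{N_k},$$
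and let $(f_{kj})_j$ and $(g_{kj})_j$ be the unit vector bases of $F_k$ and $G_k$. Set
$$Z=\Big(\sum F_k\Big)_{c_0},\qquad Y=\Big(\sum G_k\Big)_{\ell_1},\qquad E=c_0\oplus_\infty Z,\qquad X=E\oplus Y .$$
We write $x=(w,y)=(s,z,y)$, and $(e_n)$ is the basis of $c_0$. The norms of $F_k,G_k,Z,Y,E$ are denoted by $|\cdot|$. The $\ell_1$ and $\ell_\infty$ norms of a vector of coordinates are $|\cdot|_1$ and $|\cdot|_\infty$. Let
$$T_n=\{z\in B_Z:\ z\ge0,\ z_k=0\text{ for }k\notin I_n\},\qquad C_n=\{e_n\}\times T_n,$$
and let $p$ be the gauge of the closed convex hull of $\frac12B_E\cup\bigcup_n\pm C_n$. Then
$$|w|\le p(w)\le2|w|,\qquad \operatorname{dist}(w,p(w)C_n)\le4(p(w)-s_n).\tag{1}$$
The last inequality holds because the continuous convex function $\operatorname{dist}(w,C_n)+4s_n$ is at most $4$ on the generating set. Put $\|x\|_0=p(w)+|y|$.

Now fix $D$ and $\delta$, and note that $1\notin D$. For $k\in I_n$ let $\delta_k=\delta4^{-k}$ if $n\notin D$, and $\delta_k=0$ if $n\in D$. Let $O_k=\{v\in G_k:|v|_1\le\delta_k\}$, and define
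$$\|x\|=\sum_n\sum_{k\in I_n}\max\Big\{2^{-k}p(w)+|y_k|,\ \ (2^{-k}+\delta_k)|s_n|+\operatorname{dist}(y_k,s_nO_k)\Big\}.\tag{2}$$
The second entry of the maximum equals
$$\sup\{\varphi(y_k)+(2^{-k}+\delta_k-\delta_k|\varphi|_\infty)|s_n|:\ \varphi\in B_{G_k^*}\}.$$
So it is a seminorm, nondecreasing in $|s_n|$, and it lies between $2^{-k}|s_n|+|y_k|$ and $(2^{-k}+\delta_k)|s_n|+|y_k|$. Therefore (2) is a norm and
$$p(w)+|y|\le\|x\|\le(1+\delta)p(w)+|y|.$$
From now on $X$ carries this norm.

Let $\pi_K$ erase the blocks $y_k$ with $k>K$. Let $\sigma_L$ erase the blocks $z_k$ with $k>L$ and the coordinates $s_n$ with $\min I_n>L$. Since $\sigma_LC_n\subset C_n\cup\{0\}$, we have $p(\sigma_Lw)\le p(w)$. Hence $\pi_K$ and $\sigma_L$ are contractions of $X$.

Let $V_n$ be the compact convex set of all $y\in Y$ with $y_k\in O_k$ for $k\in I_n$ and $y_k=0$ otherwise. Put $b_n=1+\sum_{k\in I_n}\delta_k$ and $\kappa_n=\sum_{k\notin I_n}2^{-k}>0$. In (2), take the second entry for $k\in I_n$ and the first entry for the other $k$. This gives
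$$\|x\|\ge b_n|s_n|+\operatorname{dist}(y,s_nV_n)+\kappa_n(p(w)-|s_n|).\tag{3}$$
If $w\in\mathbf RC_n$, then $p(w)=|s_n|$ and the chosen entries are the larger ones. Thus
$$\|x\|=b_n|s_n|+\operatorname{dist}(y,s_nV_n)\qquad(w\in\mathbf RC_n).\tag{4}$$
In particular, the functional $x_n^*(x)=b_ns_n$ has norm one and equals $1$ on the closed set $\Delta_n=b_n^{-1}(C_n\times V_n)\subset S_X$.

The letter $C$ denotes constants depending only on $m$ and $n$, and never on $k$. We use freely the usual estimates for a polynomial of degree at most $m$ which is bounded by $1$ on a unit ball. Its homogeneous parts and their symmetric multilinear forms have norm at most $C$. Its values and first two derivatives on any ball centred at $0$ are bounded in terms of $m$ and the radius. The first lemma collects two known facts.

**Lemma 4** *(a) If $A$ is a $d$-linear form, then for all finite families of vectors*
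$$\sum_l|A(x^1_l,\dots,x^d_l)|\le\|A\|\prod_{i=1}^d\max_\pm\Big\|\sum_l\pm x^i_l\Big\|.$$
*(b) If $P$ is a polynomial on $X$ and $H\subset Y$ is compact, then $P(\sigma_Lw,y)\to P(w,y)$ uniformly on $B_E\times H$ as $L\to\infty$.*

**Proof.** (a) Take independent random signs $\epsilon^i_l$ for $i<d$. Let $\epsilon^d_l$ be $\prod_{i<d}\epsilon_l^i$ times the sign of $A(x^1_l,\dots,x^d_l)$. The left side is then the expectation of $A(\sum\epsilon^1_lx^1_l,\dots,\sum\epsilon^d_lx^d_l)$.

(b) The dual of $E$ is separable and has the Schur property. So $E$ has the Dunford–Pettis property and contains no copy of $\ell_1$. The former property makes every scalar polynomial weakly sequentially continuous [11]. The latter makes every such polynomial weakly uniformly continuous on bounded sets [4]. Since $\sigma_L^*\varphi\to\varphi$ in norm for each $\varphi\in E^*$, the assertion follows for a single $y$. Equicontinuity extends it to $H$. ∎

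**Lemma 5** *For every $x\in B_X$ we have $\operatorname{dist}(x,\Delta_n)\le C(1-x_n^*(x))$.*

**Proof.** We may assume $s_n\ge0$. Put $a=1-x_n^*(x)$. Then $|s_n-1/b_n|\le a$, and (3) gives $p(w)-s_n\le a/\kappa_n$ and $\operatorname{dist}(y,s_nV_n)\le a$. Now apply (1). ∎

**Lemma 6** *If $n\ge2$ and $n\notin D$, the norm attaining polynomials are not dense in $P_n(X)$. Moreover, assertion (b) of Theorem 3 holds.*

**Proof.** Since $\frac1{r_n}+\frac{n-1}{n+1}=1$, Hölder's inequality shows that
$$B(x)=\sum_{k\in I_n}\sum_jy_{kj}z_{kj}^{n-1}$$
is an $n$-homogeneous polynomial of norm at most $1$. We claim that, for small $\gamma>0$, no polynomial
$$Q=(x_n^*)^n+\gamma B+R,\qquad R\in P_n(X),\quad\|R\|\le\gamma^2,$$
attains its norm.

Suppose that $Q$ attains its norm at $x$. We may assume $x_n^*(x)\ge0$. Since $\|Q\|\ge1-2\gamma$ and $Q(x)\ge-2\gamma$, we have $Q(x)=\|Q\|$. If $a=1-x_n^*(x)$ were positive, Lemma 5 would give $x'\in\Delta_n$ with $Q(x')-Q(x)\ge a-C\gamma a>0$. So $a=0$ and $x\in\Delta_n$. The point $\xi=b_nx=(e_n,z,v)$ therefore maximizes $Q$ on $C_n\times V_n$.

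For large $k\in I_n$ we have $|z_k|\le\frac12$, so the points
$$\xi_j=\xi+\tfrac12f_{kj},\qquad \xi_j'=\xi_j+\delta_kg_{kj}-v_k\qquad(1\le j\le N_k)$$
belong to $C_n\times V_n$. Apply Lemma 4(a) to the homogeneous parts of $h\mapsto Q(\xi+h)$ on $F_k$. We obtain
$$\frac1{N_k}\sum_j|Q(\xi_j)-Q(\xi)|\le CN_k^{\frac n{n+1}-1}=C8^{-k}=o(\delta_k).\tag{5}$$
On the other hand,
$$B(\xi_j')-B(\xi_j)\ge2^{1-n}\delta_k-|v_{kj}|-\delta_k|z_k|,\qquad |R(\xi'_j)-R(\xi_j)|\le C\gamma^2\delta_k .$$
As $\sum_j|v_{kj}|\le\delta_k$ and $|z_k|\to0$, the average of $Q(\xi_j')-Q(\xi)$ over $j$ is at least $\delta_k(2^{1-n}\gamma-C\gamma^2-o(1))$. This is positive for small $\gamma$ and large $k$, a contradiction.

For (b), put $B(x,x')=\sum_{k\in I_1}\langle y_k,z_k'\rangle$ and consider the symmetric form
$$A_0(x^1,\dots,x^m)=\prod_ix_1^*(x^i)+\gamma\sum_{i\ne i'}B(x^i,x^{i'})\prod_{l\ne i,i'}x_1^*(x^l).$$
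Suppose that $\|A-A_0\|\le\gamma^2$ and that $A$ attains its norm at $(x^1,\dots,x^m)$. After changes of sign, $x_1^*(x^i)\ge0$ for all $i$. For small $\gamma$ we then have $A(x^1,\dots,x^m)=\|A\|$ and $\prod_i x_1^*(x^i)\ge\frac12$. Lemma 5, applied as above in each variable, gives $x^i\in\Delta_1$. Thus the points $b_1x^i=(e_1,z^i,v^i)$ maximize $A$ on $(C_1\times V_1)^m$.

For large $k\in I_1$, first add $\frac12f_{kj}$ to $z^2$, and then replace $v^1_k$ by $\delta_kg_{kj}$. Since $A$ is linear in its second variable, the average effect of the first step is $o(\delta_k)$, as in (5) with $n=1$. The second step increases $A$ by at least
$$\gamma b_1^{m-2}\Big(\tfrac12\delta_k-\tfrac12|v^1_{kj}|-2\delta_k\sum_i|z^i_k|\Big)-C\gamma^2\delta_k.$$
Averaging over $j$ gives the same contradiction. ∎

We turn to the degrees in $D$. The next lemma is a form of the bound for fractional block sensitivity behind [2, Theorem 8]. We include the proof, whose idea is taken from there.

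**Lemma 7** ([2]). *Let $J$ be finite, and let $\varphi$ be a polynomial of degree at most $d$ on $\mathbf R^J$ with $|\varphi|\le1$ on $[0,1]^J$. Let $A$ be a random subset of $J$ which contains each point with probability at most $\rho>0$. Then*
$$\mathbf E\,|\varphi(1_A)-\varphi(0)|\le\pi^2d^2\rho .$$

**Proof.** By approximation we may suppose that $A$ is chosen uniformly from a list $A_1,\dots,A_N$. Repeating the list, we may take $N$ arbitrarily large. Let $\nu=\lceil\frac\pi2\sqrt{\rho N}\rceil$, let $\tau$ be the Chebyshev polynomial of degree $\nu$, and put
$$\psi(t)=\tfrac12-\tfrac12\,\tau\big(1-(1-\cos\tfrac\pi\nu)\,t\big).$$
Then $\psi(0)=0$, $\psi(1)=1$ and $0\le\psi\le1$ on $[0,\rho N]$.

Fix $\Lambda\subset\{1,\dots,N\}$. Let $t_l$, $l\in\Lambda$, be independent Bernoulli variables with mean $u$, and set
$$h(u)=\mathbf E\,\varphi\Big(\Big(\psi\Big(\sum_{l\in\Lambda,\ i\in A_l}t_l\Big)\Big)_{i\in J}\Big).$$
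This is a polynomial of degree at most $d\nu$, bounded by $1$ on $[0,1]$, and $h'(0)=\sum_{l\in\Lambda}(\varphi(1_{A_l})-\varphi(0))$. Markov's inequality for derivatives gives $|h'(0)|\le2d^2\nu^2$. Treating positive and negative terms separately, we get
$$\sum_{l=1}^N|\varphi(1_{A_l})-\varphi(0)|\le4d^2\nu^2.$$
Divide by $N$ and let $N\to\infty$. ∎

Given $m$ and $n$, a *penalty at* $z^0\in T_n$ will mean a polynomial of degree at most $m$ on $Z$ of the form $R(z)=\sum_{i\in I_n}R^{(i)}(z_i)$, where $R^{(i)}(z_i)\ge0=R^{(i)}(z^0_i)$ for all $z\in T_n$ and $i\in I_n$.

**Lemma 8** *Let $m\ge2$, $n\ge1$, $n\ne m$ and $\varepsilon>0$. There is $M=M(m,n,\varepsilon)$ with the following property. Let $k\in I_n$ and $z^0\in T_n$, and let $\Phi:Z\to G_k^*$ be a polynomial of degree at most $m-1$, bounded by $1$ on $B_Z$. Then there is a penalty $R$ at $z^0$, bounded by $M$ on $B_Z$, such that*
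$$|\Phi(z)-\Phi(z^0)|_\infty\le\varepsilon+R(z)\qquad(z\in T_n).$$

**Proof.** Put $q=n+1$ and
$$\Omega=\{z-z^0:\ z\in T_n,\ |\Phi(z)-\Phi(z^0)|_\infty>\varepsilon\}.$$
We may assume that $\Omega$ is nonempty. We divide the coordinates into *cells* and define a map $u$ into a Banach lattice $W$, according to two cases.

*Case 1.* $m<n$. The cells are the single coordinates, and $u(h)=(h_{ij}^2)\in W=(\sum_{i\in I_n}\ell_{q/2}^{N_i})_{c_0}$.

*Case 2.* $m>n$. The cells are the blocks $F_i$, and $u(h)=(|h_i|^q)\in W=c_0(I_n)$.

We claim that
$$\operatorname{dist}(0,\operatorname{co}u(\Omega))\ge\rho^2\tag{6}$$
for some $\rho=\rho(m,n,\varepsilon)\in(0,1)$. In the argument we choose first a large integer $L$ and then a small $\rho$, both depending only on $m,n,\varepsilon$.

If (6) fails, there is a random vector $h\in\Omega$, taking finitely many values, with $\|\mathbf Eu(h)\|<\rho^2$. In Case 1 erase the coordinates where $h_{ij}^2\le\rho^{-1}\mathbf Eh_{ij}^2$. In Case 2 erase the blocks where $|h_i|^q\le\rho$. Erase also all blocks beyond a sufficiently large index. The resulting vector $h'$ satisfies $|h'|\le2$ and $|h-h'|\le\rho^{1/q}$. Only finitely many cells occur in it, each with probability at most $\rho$. For small $\rho$ we still have
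$$|\Phi(z^0+h')-\Phi(z^0)|_\infty>\varepsilon/2.$$

Take $L^2$ independent copies $h^l$ of $h'$. Let $j(l)$, depending only on $h^l$, be a coordinate at which the last inequality holds for $h^l$. Let $A^l$ be the set of cells occurring in the other copies. Let $\tilde h^l$ be $h^l$ with the cells of $A^l$ erased. No cell occurs in two of the vectors $\tilde h^l$.

The set $A^l$ is independent of $h^l$ and contains each cell with probability at most $L^2\rho$. Condition on $h^l$, write $h^l_c$ for its part in the cell $c$, and apply Lemma 7 to
$$t\mapsto\Big\langle\Phi\Big(z^0+\sum_c(1-t_c)h^l_c\Big),\,g_{k,j(l)}\Big\rangle,$$
which is bounded by $C$ on the cube. Summing over $l$ gives
$$\mathbf E\sum_l|\langle\Phi(z^0+\tilde h^l)-\Phi(z^0+h^l),g_{k,j(l)}\rangle|\le CL^4\rho\le\varepsilon/4$$
for small $\rho$. So there is an outcome for which
$$|\langle\Phi(z^0+\tilde h^l)-\Phi(z^0),g_{k,j(l)}\rangle|\ge\varepsilon/4\qquad\text{for all }l .$$

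Keep $L$ indices $l$ for which the $j(l)$ are either all distinct or all equal. For these indices, $|\sum\pm\tilde h^l|$ is at most $2L^{1/q}$ in Case 1 and at most $2$ in Case 2. Apply Lemma 4(a) to the homogeneous parts of $h\mapsto\langle\Phi(z^0+h)-\Phi(z^0),g\rangle$. If the $j(l)$ are distinct, treat $g$ as one more variable and use $|\sum\pm g_{k,j(l)}|=L^{1/r_n}$. If they are equal, keep $g$ fixed. In either event,
$$\frac{L\varepsilon}4\le CL^{\frac1{r_n}+\frac{m-1}q}=CL^{\frac{m+1}{n+1}}\quad\text{in Case 1},\qquad \frac{L\varepsilon}4\le CL^{1/r_n}\quad\text{in Case 2}.$$
Both exponents are less than $1$, so this is false for large $L$. This proves (6).

By the Hahn–Banach theorem there is $\mu\in W^*$ of norm one with $\mu\ge\rho^2$ on $u(\Omega)$. Since $u\ge0$, we may replace $\mu$ by its modulus. In Case 1 put
$$R_0(z)=\sum_{i,j}\mu_{ij}(z_{ij}-z^0_{ij})^2 .$$
In Case 2, where $q\le m$, put
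$$R_0(z)=\sum_i\mu_i\sum_j\beta(z_{ij},z^0_{ij}),\qquad \beta(a,b)=a^q-b^q-qb^{q-1}(a-b).$$
For $a,b\ge0$ we have
$$\beta(a,b)=q(q-1)\int_b^a(a-t)t^{q-2}\,dt\ge|a-b|^q,$$
as one sees on replacing $t^{q-2}$ by $(t-\min(a,b))^{q-2}$. In both cases $R_0$ is a penalty at $z^0$, bounded by $C$ on $B_Z$, and $R_0\ge\rho^2$ on $z^0+\Omega$. Take $R=2\rho^{-2}R_0$. ∎

The next two lemmas reduce the problem to subsets of the sphere on which $y$ ranges over a compact set.

**Lemma 9** *Let $U\subset P_m(X)$ be carried by $A$. Suppose that for every sufficiently large $K$ and every $x\in A$ we are given $t=t_K(x)\in Y$ with $\pi_Kt=0$ and $\|x-t\|=1-|t|$. Then, for some such $K$, a nonempty open subset of $U$ is carried by*
$$\{(x-t)/\|x-t\|:\ x\in A,\ t=t_K(x)\ne x\}.$$

**Proof.** After rescaling $U$, take $P\in U$ with $\|P\|=1$. Put $\Lambda_K=(1-\gamma)\mathrm{Id}+\gamma\pi_K$. This is a contraction with $\|\mathrm{Id}-\Lambda_K\|\le\gamma$, so we can fix $\gamma\in(0,1)$ such that $P\circ\Lambda_K\in U$ for all $K$. Let $\eta>0$ be small in terms of $\gamma$ and $m$. Since $\Lambda_Kx\to x$ for every $x$, we can choose a large $K$ with $\|P\circ\Lambda_K\|>1-\eta$.

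Let $Q\in U$ satisfy $\|Q-P\circ\Lambda_K\|<\eta$. Then $\sup_AQ>1-2\eta$. It suffices to show that
$$Q(x-t)\ge(1-|t|)^mQ(x)\qquad\text{whenever }x\in A,\ Q(x)>1-2\eta.\tag{7}$$
Put $u=\Lambda_Kx=\Lambda_K(x-t)+(1-\gamma)t$. Then
$$1-3\eta<P(u)\le\|u\|\le1-\gamma|t|,$$
so $|t|\le3\eta/\gamma$. Taylor's formula, together with $P(u+h)\le(1+\sqrt\eta)^m$ for $\|h\|=\sqrt\eta$, gives $\|P'(u)\|\le m+C\sqrt\eta$. As $\Lambda_Kt=(1-\gamma)t$, it follows that
$$Q(x-t)\ge Q(x)-\big((1-\gamma)m+C\sqrt\eta+C|t|\big)|t|.$$
On the other hand,
$$(1-|t|)^mQ(x)\le Q(x)-(1-2\eta)(m-m^2|t|)|t|.$$
For small $\eta$ these two inequalities imply (7). ∎

**Lemma 10** *Every nonempty open subset of $P_m(X)$ contains a nonempty open set $U$ such that $U$ or $-U$ is carried by a set of one of the following forms:*

*(i) $S_X\cap\pi_KX$;*

*(ii) $\{x\in S_X:\ s_n\ge\eta,\ w\in s_nC_n,\ y-\pi_Ky\in s_nV_n\}$, where $n\notin D$ and $\eta>0$.*

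**Proof.** We shrink the given open set $U$, and change its sign, without changing the notation. We may first assume that it is carried by $S_X$. Indeed, if $\sup_{S_X}P<\|P\|$ for some $P\in U$, a neighbourhood of $-P$ is carried by $S_X$. We shall use the following consequence of continuity.

$(*)$ If $U$ is carried by $A$, and $\sup_{A'}P<\|P\|$ for some $A'\subset A$ and $P\in U$, then a neighbourhood of $P$ is carried by $A\setminus A'$.

Let $\Gamma_n=\{x\in S_X:w\in\mathbf RC_n\}$ and $\Gamma=\bigcup_{n\notin D}\Gamma_n$. Note that $S_Y\subset\Gamma$.

*Case 1.* $U$ is not carried by $\Gamma$, or it is carried by $S_Y$.

By (1), a point $x\in S_X$ with $|s_n|>(1-\eta)p(w)$ is at distance $O(\eta)$ from $\Gamma_n$, uniformly in $n$. So under the first alternative, $(*)$ allows us to assume that $U$ is carried by
$$A=\{x\in S_X:\ |s_n|\le(1-\eta)p(w)\text{ for all }n\notin D\}$$
for some $\eta>0$. This is also true under the second alternative, because $S_Y\subset A$. Let $K$ be so large that $\delta_k\le\eta2^{-k}$ for $k>K$. For $x\in A$ and $k>K$, the first entry in (2) is the larger one, both for $x$ and for $\pi_Kx$. Lemma 9 applies with $t=x-\pi_Kx$ and gives (i).

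*Case 2.* $U$ is carried by $\Gamma$, and $\sup_{S_Y}P<\|P\|$ for some $P\in U$.

There is then $\eta>0$ such that $|w|\ge2\eta$ at all points of $\Gamma$ where $P$ is close enough to $\|P\|$. Take $\gamma>0$ such that $P\pm\gamma s_n^m\in U$ for all $n$. Choose $n\notin D$ and $x\in\Gamma_n$ with $|s_n|=|w|\ge2\eta$ and $P(x)>\|P\|-\gamma\eta^m$. For a suitable sign, $Q=P\pm\gamma s_n^m$ satisfies $Q(x)>\|P\|+\gamma\eta^m$. But $Q\le\|P\|+\gamma\eta^m$ on the part of $S_X$ where $|s_n|\le\eta$.

By $(*)$, we may assume that $U$ is carried by $\{x\in\Gamma:|s_n|>\eta\}$, which is a subset of $\Gamma_n$. By $(*)$ again, we may restrict to one sign of $s_n$. Since $P(-x)=(-1)^mP(x)$, we may take this sign to be positive.

For $k>K$, let $t_k$ be $y_k$ minus its nearest point in the $k$-th factor of $s_nV_n$, and let $t_k=0$ for $k\le K$. By (4), Lemma 9 applies. Normalizing $x-t$ can only increase $s_n$, so we obtain (ii). ∎

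**Proof of Theorem 3.** In view of Lemma 6, it remains to prove density for $m\in D$. Let $U\subset P_m(X)$ be carried by a set $A$ as in Lemma 10, and fix $P\in U$. We must find a norm attaining polynomial in $U$.

*Case 1.* $A=S_X\cap\pi_KX$.

By Lemma 4(b), the polynomial $Q=P-P\circ\pi_K+P\circ\sigma_L\pi_K$ belongs to $U$ for large $L$. On $\pi_KX$ we have $Q=Q\circ\sigma_L$. Hence $\|Q\|=\sup_AQ$ is attained on the unit ball of the finite dimensional space $\sigma_L\pi_KX$.

*Case 2.* $A$ has the form (ii), with parameters $n,\eta,K_0$.

Here $n\neq m$, since $n\notin D$. By (4), $A$ consists of the points $(\lambda e_n,\lambda z,y)$ with $z\in T_n$ and $(\lambda,y)$ in the compact set
$$H=\{(\lambda,y):\ \lambda\ge\eta,\ \ b_n\lambda+\operatorname{dist}(y,\lambda V_n)=1,\ \ y-\pi_{K_0}y\in\lambda V_n\}.$$
Let $0<\varepsilon<1$. From now on $C$ may also depend on $P$, but not on $\varepsilon$.

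For $k\in I_n$, let $\Phi_k^{\lambda,y}(z)$ be the restriction of $P'(\lambda e_n,\lambda z,y)$ to $G_k$. These are polynomials of degree at most $m-1$ in $z$. They are bounded, and Lipschitz in $(\lambda,y)\in H$, uniformly in $k$ and $z\in B_Z$. Apply Lemma 8 at the points of a sufficiently fine finite net of $H$, and add the resulting penalties. We obtain a number $M$, independent of $k$ and $z^0$, with the following property. For every $z^0\in T_n$ and $k\in I_n$ there is a penalty $R_k$ at $z^0$, bounded by $M$ on $B_Z$, such that
$$|\Phi_k^{\lambda,y}(z)-\Phi_k^{\lambda,y}(z^0)|_\infty\le\varepsilon+R_k(z)\qquad(z\in T_n,\ (\lambda,y)\in H).\tag{8}$$

Choose $K\ge K_0$ with
$$(1+M)\sum_{k>K}\delta_k\le\varepsilon.\tag{9}$$
Let $J=\{k\in I_n:k>K\}$, and consider the compact sets
$$V=\prod_{k\in J}O_k,\qquad V^0=\prod_{k\in J}\{\pm\delta_kg_{kj}:j\le N_k\},\qquad H^0=\{(\lambda,y)\in H:\ y=\pi_Ky\}.$$
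The points of $A$ are exactly
$$x(a,z,v)=(\lambda e_n,\lambda z,y+\lambda v),\qquad a=(\lambda,y)\in H^0,\ z\in T_n,\ v\in V.$$
Write $\varphi(a,z,v)=P(x(a,z,v))$. By Lemma 4(b), we can choose $L\ge\min I_n$ such that
$$|P(w,\pi_Ky+s_nv)-P(\sigma_Lw,\pi_Ky+s_nv)|\le\varepsilon\qquad((w,y)\in B_X,\ v\in V).\tag{10}$$
Let $\theta$ be the maximum of $\varphi$ on the compact set $H^0\times\sigma_LT_n\times V^0$, attained at $(a^0,z^0,v^0)$. Take the penalties $R_k$ of (8) at this $z^0$. We shall perturb $P$ so that it attains its norm at $x^0=x(a^0,z^0,v^0)$.

Consider the affine function
$$\omega(y)=\sum_{k\in J}\big(\delta_k-\delta_k^{-1}\langle v^0_k,y_k\rangle\big).$$
It is bounded by $2$ on $B_Y$ and vanishes at $v^0$. Since each $v_k^0$ is a vertex of $O_k$,
$$\sum_{k\in J}|v_k-v_k^0|_1\le2\omega(v)\qquad(v\in V).\tag{11}$$
Every $v\in V$ is the mean of a random vector $\tilde v\in V^0$. By (9), $|\tilde v-v|\le2\varepsilon$. By (11) and the affinity of $\omega$, we have $\mathbf E|\tilde v-v|\le4\omega(v)$. Taylor's formula at $v$ now gives
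$$\varphi(a,\sigma_Lz,v)\le\mathbf E\varphi(a,\sigma_Lz,\tilde v)+C\,\mathbf E|\tilde v-v|^2\le\theta+C\varepsilon\,\omega(v).\tag{12}$$

Define $P_1\in P_m(X)$ by
$$P_1(w,y)=P(w,y)-P(w,\pi_Ky+s_nv^0)+P(\sigma_Lw,\pi_Ky+s_nv^0).$$
Then $P_1(x^0)=\theta$, and $\|P_1-P\|\le\varepsilon$ by (10). For fixed $a$ and $z$, put $\chi(v)=\varphi(a,z,v)-\varphi(a,\sigma_Lz,v)$, so that
$$P_1(x(a,z,v))=\varphi(a,\sigma_Lz,v)+\chi(v)-\chi(v^0).$$
Since $\sigma_Lz^0=z^0$, the definition of a penalty gives $R_k(\sigma_Lz)\le R_k(z)$. Apply the mean value theorem on the segment $[v^0,v]$, and then (8) to both $z$ and $\sigma_Lz$. Using $\lambda\le1$, (11) and $|v_k-v_k^0|_1\le2\delta_k$, we get
$$\chi(v)-\chi(v^0)\le\sum_{k\in J}\big(2\varepsilon+2R_k(z)\big)|v_k-v_k^0|_1\le4\varepsilon\,\omega(v)+4\sum_{k\in J}\delta_kR_k(z).$$
Together with (12), this yields
$$P_1(x(a,z,v))\le\theta+\psi(z,v),\qquad\text{where}\quad\psi(z,y)=C\varepsilon\,\omega(y)+4\sum_{k\in J}\delta_kR_k(z).\tag{13}$$

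The polynomial $\psi$ has degree at most $m$, is nonnegative on $T_n\times V$, and vanishes at $(z^0,v^0)$. By (9), it is bounded by $C\varepsilon$ on $B_Z\times B_Y$. Let $\psi_0,\dots,\psi_m$ be its homogeneous parts, and put
$$\Psi(s,z,y)=\sum_{i=0}^ms_n^{m-i}\psi_i(z,y),\qquad Q=P_1-\eta^{-m}\Psi .$$
Then $Q\in P_m(X)$ and $\|Q-P\|\le C\eta^{-m}\varepsilon$. So $Q\in U$ if $\varepsilon$ was chosen small enough. Moreover,
$$\Psi(x(a,z,v))=\lambda^m\psi(z,v)\ge\eta^m\psi(z,v).$$
By (13), $Q\le\theta=Q(x^0)$ on $A$. Since $U$ is carried by $A$, we conclude that $\|Q\|=Q(x^0)$. ∎

For example, $D=\{3,5,7,\dots\}$ gives a space in which the polynomial Bishop–Phelps theorem holds exactly in the odd degrees, those considered in [8]. The choice $D=\{3,4,5,\dots\}$ gives a space in which it fails only for quadratic forms. The choice $D=\{2,3,4,\dots\}$ gives a space in which it holds in every degree, although the norm attaining bilinear forms are not dense. Lemmas 5 and 8 use real scalars in an essential way, and we make no claim about complex spaces.

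## REFERENCES

1. M.D. Acosta, F.J. Aguirre and R. Payá, There is no bilinear Bishop–Phelps theorem, Israel J. Math., **93** (1996), 221–227.

2. A. Anshu, S. Ben-David and S. Kundu, On query-to-communication lifting for adversary bounds, arXiv:2012.03415.

3. R.M. Aron, C. Finet and E. Werner, Some remarks on norm attaining $n$-linear forms, Function spaces (Edwardsville, IL, 1994), 19–28, Lecture Notes in Pure and Appl. Math., 172, Dekker, New York, 1995.

4. R.M. Aron, C. Hervés and M. Valdivia, Weakly continuous mappings on Banach spaces, J. Funct. Anal., **52** (1983), 189–204.

5. E. Bishop and R.R. Phelps, A proof that every Banach space is subreflexive, Bull. Amer. Math. Soc., **67** (1961), 97–98.

6. Y.S. Choi and S.G. Kim, Norm or numerical radius attaining multilinear mappings and polynomials, J. London Math. Soc. (2), **54** (1996), 135–147.

7. J. Falcó, Density of polynomials whose Aron–Berner extensions attain their norms, arXiv:2610.18117.

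8. C. Finet and P. Georgiev, Optimization by $n$-homogeneous polynomial perturbations, Bull. Soc. Roy. Sci. Liège, **70** (2001), 251–257.

9. M. Jiménez Sevilla and R. Payá, Norm attaining multilinear forms and polynomials on preduals of Lorentz sequence spaces, Studia Math., **127** (1998), 99–112.

10. J. Lindenstrauss, On operators which attain their norm, Israel J. Math., **1** (1963), 139–148.

11. R.A. Ryan, Dunford–Pettis properties, Bull. Acad. Polon. Sci. Sér. Sci. Math., **27** (1979), 373–379.

12. W. Schachermayer, Norm attaining operators and renormings of Banach spaces, Israel J. Math., **44** (1983), 201–212.

13. C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann., **236** (1978), 171–176.
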